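# NEAREST NEIGHBOR CURVE FITTING ON CLUSTERED DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A bounded function $g$ on $[0,1]$ is observed, with independent zero mean errors, at the first $n$ terms of a nonrandom sequence, whose largest gap is $\Delta_n$. We study the Priestley-Chao and Gasser-Müller estimates whose bandwidth is the distance to the $k_n$-th nearest design point, assuming no lower bound on the gaps. If $k_n$ is nondecreasing, $k_n\Delta_n\to0$ and $\sum\Delta_nL_n/k_n<\infty$, they converge at almost every continuity point of $g$. For mean square convergence under bounded variances, $L_n=1$. For almost sure convergence, $L_n=1+\log k_n$ if the errors are bounded and $L_n=k_n^{1/p}$ if their $p$-th moments are bounded, $p\ge2$. For complete convergence with bounded errors, $L_n=1+\log n$. All four criteria are exact over the class of designs with $\Delta_n=O(D_n)$, where $D_n\downarrow0$ and $nD_n$ is nondecreasing. Some choice of $k_n$ gives mean square consistency almost everywhere throughout this class if and only if $\sum D_n^2<\infty$. We also find the worst-case Hausdorff dimension of the set where mean square convergence fails, and treat the ratio estimate with the Epanechnikov kernel.

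*AMS Subject Classifications:* Primary 62G08, 62G20; Secondary 60F15, 28A78.

*Key words and phrases:* Fixed design; Nearest neighbor bandwidth; Almost everywhere consistency; Complete convergence; Series criterion; Hausdorff measure.

## 1. Introduction

Suppose that a bounded function $g$ on $[0,1]$ is measured at distinct nonrandom points $x_1,x_2,\dots$ of $(0,1)$, with results
$$Y_i=g(x_i)+\zeta_i,\quad i=1,2,\dots,$$
where the $\zeta_i$ are independent and $E\zeta_i=0$. We call the infinite sequence $\{x_i\}$ a *design*. Its first $n$ terms cut $[0,1]$ into $n+1$ intervals, the longest of which has length $\Delta_n$. For $i\le n$, the *cell* $A_{ni}$ is the half-open interval from $x_i$ to the next of these $n$ points on its right. The cell of the rightmost point is empty.

Let $1\le k_n\le n$, and let $r_n=r_n(x)$ be the distance from $x$ to its $k_n$-th nearest neighbor among $x_1,\dots,x_n$. Georgiev and Greblicki (1986) studied the estimates
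$$g_n(x)=\sum_{i=1}^nY_iw_{ni}(x)\tag{1.1}$$
with weights
$$w_{ni}(x)=\frac{|A_{ni}|}{r_n}K\Big(\frac{x-x_i}{r_n}\Big)\tag{1.2}$$
and
$$w_{ni}(x)=\frac1{r_n}\int_{A_{ni}}K\Big(\frac{x-y}{r_n}\Big)dy.\tag{1.3}$$
These are nearest neighbor versions of the estimate of Priestley and Chao (1972) and of the estimate of Gasser and Müller (1979) and Cheng and Lin (1981); see also Georgiev (1984, 1985). We write $g_n$ for either of them and put $g_n(x)=0$ if $r_n=0$. As in Georgiev and Greblicki (1986), $K$ is an almost everywhere continuous probability density, and $K\le H$ for some bounded, integrable, even function $H$ which is nonincreasing on $[0,\infty)$.

The bandwidth $r_n$ was proposed in order to cope with unevenly spread points. Georgiev and Greblicki proved mean square consistency at every continuity point of $g$ when $k_n\to\infty$ and $k_n/n\to0$. For bounded errors they obtained complete consistency when also $k_n/\log n\to\infty$. These theorems, however, require every gap to lie between $\delta/n$ and $\Delta/n$ for some positive constants $\delta$ and $\Delta$. Then $r_n(x)$ is of order $k_n/n$ at every $x$, and the bandwidth hardly adapts. We ask what happens when the points are allowed to cluster.

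Near a cluster of $k_n$ points the bandwidth shrinks to a few gaps, and a few observations carry almost all the weight. Convergence at every point is therefore lost. We show that convergence almost everywhere is decided by the series
$$\sum_{n=1}^\infty\frac{\Delta_nL_n}{k_n},\tag{1.4}$$
with $L_n$ given in Table 1. The last column shows the outcome for the class of all designs with $\Delta_n=O(1/n)$.

**Table 1:** The four cases

| Case | Convergence | Errors | $L_n$ | Example for $\Delta_n=O(1/n)$ |
|---|---|---|---|---|
| (a) | mean square | $\sup_iE\zeta_i^2<\infty$ | $1$ | $k_n\sim\log n\,(\log\log n)^\beta$ works iff $\beta>1$ |
| (b) | almost sure | $\lvert\zeta_i\rvert\le\gamma$ | $1+\log k_n$ | $k_n\sim\log n\,(\log\log n)^\beta$ works iff $\beta>2$ |
| (c) | almost sure | $\sup_iE\lvert\zeta_i\rvert^p<\infty$, $p\ge2$ | $k_n^{1/p}$ | $k_n\sim(\log n)^\beta$ works iff $\beta>p/(p-1)$ |
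| (d) | complete | $\lvert\zeta_i\rvert\le\gamma$ | $1+\log n$ | $k_n\sim(\log n)^\beta$ works iff $\beta>2$ |

General theorems on fixed design smoothers, such as those of Müller (1987) and Georgiev (1988), impose conditions on the weights. They do not say at which points the weights (1.2) and (1.3) meet those conditions. Borisov, Linke and Ruzankin (2021) require of the design only that $\Delta_n\to0$, but their gap-weighted estimate has a bandwidth that does not depend on $x$. Kulkarni and Posner (1995) treat arbitrary sampling for the equally weighted nearest neighbor estimate. The closest exact conditions known to us are those of Devroye (1982) for that estimate under i.i.d. sampling. For bounded observations and regular $k_n=o(n)$, they are $k_n\to\infty$, $k_n/\log\log n\to\infty$ and $k_n/\log n\to\infty$ for weak, strong and complete convergence, respectively. Table 1 shows that gap weights on clustered designs demand more in every mode. The form of our criteria is modelled on the theorems of Khintchine and Jarník in metric number theory; see Beresnevich and Velani (2006).

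Section 2 proves sufficiency and Section 3 necessity. Section 4 determines when any choice of $k_n$ can work. Section 5 treats the third estimate of Georgiev and Greblicki and corrects one of their theorems.

We write $C(g)$ for the set of continuity points of $g$ in $(0,1)$, and $\sigma^2=\sup_iE\zeta_i^2$. "Almost every $x$" refers to Lebesgue measure. *Block* $j$ is the set of integers $n$ with $2^j<n\le2^{j+1}$.

## 2. General consistency theorem

**Theorem 1.** *Consider any case of Table 1. Let $\{k_n\}$ be nondecreasing, let $k_n\Delta_n\to0$, and let the series (1.4) converge. Then there is a null set $\Lambda$, not depending on $g$ or on the errors, such that $g_n(x)\to g(x)$ in the stated sense for all $x\in C(g)\setminus\Lambda$.*

The design enters the hypotheses only through its largest gap, which need not be of order $1/n$. We need three lemmas. The first and third are proved in the Appendix.

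**Lemma 1.** *Let the $r_n$ in (1.2) or (1.3) be arbitrary positive numbers. Put $\tau(v)=2\int_{|u|\ge v/4}H(u)du$. Then*
$$w_{ni}(x)\le H(0)|A_{ni}|/r_n,\tag{2.1}$$
$$\sum_{i:\,|x_i-x|>W}w_{ni}(x)\le\tau(W/r_n),\quad\text{all }W\ge2\Delta_n.\tag{2.2}$$
*If $x\in C(g)$, $r_n\to0$, $\Delta_n/r_n\to0$ and $\sigma<\infty$, then $g_n(x)\to g(x)$ in mean square. If also $\Delta_n\log n/r_n\to0$ and the errors are bounded, the convergence is complete.*

Put $d_j=\Delta_{2^j}$, $\kappa_j=k_{2^j}$, $\lambda_j=d_jL_{2^j}$ and
$$N_j(x,\rho)=\#\{i\le2^{j+1}:|x_i-x|\le\rho\}.$$

**Lemma 2.** *Under the conditions of Theorem 1, for all $x\in(0,1)$ outside a null set $\Lambda$,*
$$\sum_j\sum_{m\ge0}\frac{1+N_j(x,2^{m+1}\lambda_j)}{4^m\kappa_j}<\infty.\tag{2.3}$$
*For such $x$, the minimum of $r_n(x)/\lambda_j$ over block $j$ tends to infinity.*

**Proof.** For $n$ in block $j-1$ we have $\Delta_nL_n/k_n\ge\lambda_j/(2\kappa_j)$. Hence $\sum2^j\lambda_j/\kappa_j<\infty$. Since $2^j\lambda_j\ge1/2$, also $\sum1/\kappa_j<\infty$. As $\int N_j(x,\rho)dx=2^{j+2}\rho$, the sum in (2.3) has a finite integral over $(0,1)$.

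If (2.3) holds, then for each $m$ and all large $j$ we have $N_j(x,2^{m+1}\lambda_j)<\kappa_j$. This gives $r_n(x)>2^{m+1}\lambda_j$ throughout block $j$. □

Let $\xi_n(y)=\zeta_i$ for $y\in A_{ni}$, and $\xi_n(y)=0$ if $y$ lies in no cell. Put $f_n(u)=\xi_n(x-ur_n)$.

**Lemma 3.** *Under the conditions of Theorem 1, in cases (b) and (c), for every $x\in(0,1)\setminus\Lambda$,*
$$\sup_v\frac1{\max(1,|v|)}\Big|\int_0^vf_n(u)du\Big|\to0\quad\text{almost surely}.$$

**Proof of Theorem 1.** Let $x\in C(g)\setminus\Lambda$. Fewer than $k_n$ design points lie strictly between $x$ and its $k_n$-th neighbor, so $r_n\le k_n\Delta_n\to0$. By Lemma 2, $\Delta_n/r_n\to0$, and in case (d) also $\Delta_n\log n/r_n\to0$. Lemma 1 now settles cases (a) and (d), and shows in all cases that the bias tends to zero.

In cases (b) and (c), write
$$g_n(x)-Eg_n(x)=\int K_n(u)f_n(u)du.\tag{2.4}$$
For weights (1.3), $K_n=K$. For weights (1.2), $K_n(u)=K((x-x_i)/r_n)$ if $x-ur_n\in A_{ni}$, and $K_n(u)=K(u)$ if $x-ur_n$ lies in no cell. Thus $K_n(u)$ is a value of $K$ at a point within $\Delta_n/r_n$ of $u$. For large $n$ it is at most $H^*(u)=H((|u|-1)_+)$, which is integrable.

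Apply Lemma 3 to $\zeta_i$ and to $|\zeta_i|-E|\zeta_i|$, which belong to the same error class. Since $E|\zeta_i|\le\sigma$, the following hold with probability one. For all step functions $\phi$ and $\psi\ge0$ of bounded support,
$$\int\phi f_n\to0,\qquad\limsup_n\int\psi|f_n|\le\sigma\int\psi.\tag{2.5}$$
Moreover, for large $n$ and all $v\ge1$, $\int_{-v}^v|f_n|\le2(\sigma+1)v$. The last bound gives, for $U\ge1$,
$$\int_{|u|>U}K_n|f_n|\le2(\sigma+1)\sum_{m\ge0}2^{m+1}UH^*(2^mU)\le8(\sigma+1)\int_{U/2}^\infty H^*.$$

Let $\varepsilon>0$. As $K$ is Riemann integrable on $[-U,U]$, some partition of this interval has upper and lower sums differing by less than $\varepsilon$. On each piece let $\phi$ be the infimum of $K$ and $\psi$ its oscillation. Increase $\psi$ by $H(0)$ on neighborhoods of the partition points, so small that $\int\psi<2\varepsilon$. Then $|K_n-\phi|\le\psi$ on $[-U,U]$ for large $n$. By (2.5),
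$$\limsup_n\Big|\int K_nf_n\Big|\le2\sigma\varepsilon+8(\sigma+1)\int_{U/2}^\infty H^*.$$
Letting $\varepsilon\to0$ and $U\to\infty$ completes the proof. □

## 3. Clustered designs

From now on $\{D_n\}$ is a positive sequence such that
$$D_n\downarrow0\quad\text{and}\quad nD_n\text{ is nondecreasing},\tag{3.1}$$
and $\mathcal D$ is the class of designs with $\Delta_n=O(D_n)$. Multiplying $D_n$ by a constant changes none of our statements, so we assume $nD_n\ge1$.

**Theorem 2.** *Consider any case of Table 1, and let $\{k_n\}$ be nondecreasing. The estimate $g_n$ converges to $g$ at almost every point of $C(g)$, for all designs in $\mathcal D$, all bounded $g$ and all errors of the stated class, if and only if*
$$k_nD_n\to0\quad\text{and}\quad\sum_{n=1}^\infty\frac{D_nL_n}{k_n}<\infty.\tag{3.2}$$
*If $k_nD_n\to0$ and the series diverges, then convergence can fail at almost every point of $(0,1)$, with $g$ constant.*

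Sufficiency follows from Theorem 1. All the counterexamples in this paper come from the following construction. We first choose dyadic rationals $q_i$, called *sites*, with repetitions allowed. Then we put $x_i=q_i-\varepsilon_i$ with very small $\varepsilon_i$.

*The sites.* Let $\eta_j$ be the integer power of 2 with $2D_{2^j}\le\eta_j<4D_{2^j}$. Fix $j_0\ge2$ with $\eta_{j_0}\le1/2$. For $j\ge j_0$ the grids $G_j=\{\eta_j,2\eta_j,\dots,1\}$ are nested, and $G_j$ has at most $2^{j-1}$ elements. Put $q_i=1$ for $i\le2^{j_0}$. The $2^j$ indices of block $j\ge j_0$ receive their sites in this order:

1. If $j=j_0$ or $\eta_j<\eta_{j-1}$, all elements of $G_j$ are listed once.
2. At most $2^{j-2}$ indices are used for traps, defined below.
3. The remaining indices, at least $2^{j-2}$ of them, receive the site 1.

*The traps.* Fix an integer $T\ge7$ with $\tau((T-3)/3)\le1/8$. The traps of block $j$ have positive integer parameters $b_j$, $m_j$ and $R_j$. We put $\rho_j=m_j\eta_j$ and require $\rho_j\to0$.

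Given $z\in[0,1]$, let $c$ be the least element of $G_j$ with $c\ge z$. The *trap at* $z$ consists of $b_j$ repetitions of the site $c$, followed by $R_j$ *rounds*. Each round lists once the elements of $G_j\cap[c-T\rho_j,c+T\rho_j]$. This set, the *patch*, has at most $\pi_j=3Tm_j$ elements. The *target* of the trap is the interval $[z-\rho_j,z+\rho_j]$.

We shall always have $R_j\pi_j\le C_0b_j$ for a constant $C_0$. Block $j$ then has room for
$$\nu_j=\big\lfloor2^{j-2}/((1+C_0)b_j)\big\rfloor$$
traps. Suppose that
$$\sum_j\nu_j\rho_j=\infty,\tag{3.3}$$
and let $J\subset[0,1]$ be a closed interval. We lay the targets side by side across $J$, with centers in $J$, and start again whenever $J$ has been covered. Every point of $J$ then lies in targets from infinitely many blocks.

*The design.* Choose integers $u_j\to\infty$ with $2^{u_j}\rho_j\to0$. Let $\varepsilon_i$ be strictly decreasing negative integer powers of 9 such that
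$$\varepsilon_i\le4^{-2^{j+1}}\quad\text{whenever }i>u_j.\tag{3.4}$$
For each $i$ this involves only finitely many $j$. The points $x_i=q_i-\varepsilon_i$ are distinct, because no difference of two distinct $\varepsilon_i$ is a dyadic rational. Of two points with the same site, the later lies to the right.

In block $j$ we have $\varepsilon_i\le9^{-i}<\eta_j/2$. Hence $x_i\in(0,1)$, and $\Delta_n\le2\eta_j$ from the end of step 1 of block $j$ onward. For $n$ in block $j+1$, (3.1) gives $\Delta_n\le8D_{2^j}\le32D_n$. The design therefore belongs to $\mathcal D$.

Let $Z=\{x:\inf_i2^i|x-x_i|=0\}$. A point of $Z$ either is a design point or lies within $2^{-i}$ of $x_i$ for infinitely many $i$. Thus $Z$ has Hausdorff dimension zero. The *leader* of a site $q$ at time $n$ is the last $i\le n$ with $q_i=q$. The next lemma is proved in the Appendix.

**Lemma 4.** *For $x\notin Z$ the following holds for all large $j$. Let $x$ lie in the target of a trap of block $j$, and let $n\le2^{j+1}$ be a time at which its first round is complete. Then, for every value of $k_n\le b_j$, the indices other than the leaders of the patch have total weight at most $1/4$.*

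**Proof of Theorem 2.** Suppose first that $k_nD_n\to0$ and the series diverges. Take $J=[0,1]$ and $b_j=k_{2^{j+1}}$. Then $b_j\eta_j\to0$ and $b_j=o(2^j)$, so $\nu_j$ is of order $2^j/b_j$. If $m_j$ is of order $L_{2^{j+1}}$, then (3.3) follows by Cauchy's condensation.

Except in the last part of this argument, take $g\equiv1/2$ and let $Y_i$ be 0 or 1 with equal probabilities. By Lemma 4, $g_n(x)\le1/4$ whenever the observations of all leaders of the patch are zero. At the end of a round, these leaders are exactly the indices of that round. Let $x\in(0,1)\setminus Z$.

*Case (a).* Take $m_j=R_j=1$. At the ends of infinitely many rounds, $P\{g_n(x)\le1/4\}\ge2^{-3T}$. So $g_n(x)$ does not converge to $g(x)$ even in probability.

This example settles all four cases when $\sum D_n/k_n=\infty$. In the other cases we may therefore assume
$$\sum D_n/k_n<\infty.\tag{3.5}$$

*Case (b).* Take
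$$m_j=\lceil\log_2(2b_j)/(6T)\rceil,\qquad R_j=2^{\pi_j}.\tag{3.6}$$
Then $R_j\le2^{3T}\sqrt{2b_j}$, so $R_j\pi_j=O(b_j)$. Also $\rho_j=O(b_j\eta_j)\to0$. With probability at least $1-e^{-1}$, a given trap has a round consisting only of zeros. These events are independent for different traps. Hence, almost surely, $g_n(x)\le1/4$ infinitely often.

*Case (d).* By (3.5), $\sum1/b_j<\infty$ and $\sum D_n^2<\infty$. Monotonicity gives $j=o(b_j)$ and $D_n=o(n^{-1/2})$. We may thus take $m_j=\lceil j/(6T)\rceil$ and $R_j=1$. If $x$ lies in a target of block $j$, and $j$ is large, then $P\{g_n(x)\le1/4\}\ge2^{-j/2-3T}$ for each of the last $2^{j-2}$ values of $n$ in the block. The sum of these probabilities diverges.

*Case (c).* Take $m_j=\lceil b_j^{1/p}\rceil$ and $R_j=\lceil\pi_j^{p-1}\rceil$. Again $R_j\pi_j=O(b_j)$ and $\rho_j\to0$. Let $g\equiv0$, and let $\zeta_i=0$ for $i\le2^{j_0}$. In block $j\ge j_0$ let the errors be symmetric, with $|\zeta_i|\in\{0\}\cup[1,4\pi_j]$ and
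$$P\{|\zeta_i|\ge y\}=\pi_j^{1-p}/y,\quad1\le y\le4\pi_j.$$
Then $E|\zeta_i|^p\le4^{p-1}p/(p-1)$.

By (3.5) and Theorem 1(a), applied to a constant function without noise, $\sum_iw_{ni}(x)\to1$ for almost every $x$. Fix such an $x\notin Z$. Let $n$ be the end of a round of a trap whose target contains $x$, with $j$ large.

By Lemma 4, the indices of the round have total weight at least $1/2$. Those among them with $w_{ni}\ge1/(4\pi_j)$ have total weight at least $1/4$, and for each of these
$$P\{w_{ni}|\zeta_i|\ge1\}=\pi_j^{1-p}\min(w_{ni},1).$$
So with probability at least $1-\exp(-\pi_j^{1-p}/4)\ge\pi_j^{1-p}/8$, some index of the round has $w_{ni}|\zeta_i|\ge1$. Reversing the sign of the first such error changes $g_n(x)$ by at least 2. By symmetry,
$$P\{|g_n(x)|\ge1\mid\text{observations before the round}\}\ge\pi_j^{1-p}/16.$$
These bounds add up to at least $1/16$ over the rounds of each trap. By Lévy's conditional Borel-Cantelli lemma, almost surely $|g_n(x)|\ge1$ infinitely often.

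It remains to treat the situation where $k_nD_n\not\to0$. Choose a continuous $g$ with $0\le g\le1/2$ which vanishes outside two intervals of total length at most $1/(32H(0))$, and which equals $1/2$ on two nondegenerate closed intervals $J_1\subset(0,1/4)$ and $J_2\subset(3/4,1)$. Let $Y_i\in\{0,1\}$ have mean $g(x_i)$.

If fewer than $k_n$ of the first $n$ points lie in $[0,1/2]$, then $r_n\ge1/4$ on $J_1$, and (2.1) gives $g_n\le1/8+8H(0)\Delta_n$ there. Thus, for large $n$,
$$\#\{i\le n:x_i\le1/2\}<k_n\quad\text{implies}\quad g_n\le1/4\text{ on }J_1.\tag{3.7}$$
Rescale $D_n$ so that $k_nD_n\ge1$ infinitely often, and use the design without traps. For $n$ in block $j$, the grids listed so far contain fewer than $2/\eta_j\le1/D_n$ points in all, and every other point exceeds $1/2$. Hence (3.7) applies infinitely often, and convergence fails on $J_1$. □

The next theorem measures the exceptional set more finely. We write $\mathcal H^s$ for $s$-dimensional Hausdorff measure.

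**Theorem 3.** *Let $\{k_n\}$ be nondecreasing, $k_nD_n\to0$ and $0<s<1$. The set*
$$\{x\in C(g):E[g_n(x)-g(x)]^2\not\to0\}$$
*has $\mathcal H^s$-measure zero, for all designs in $\mathcal D$, all bounded $g$ and all errors with $\sigma<\infty$, if and only if $\sum D_n^s/k_n<\infty$.*

**Remark 1.** Let $D_n=n^{-\alpha}$ and $k_n=\lceil n^\beta\rceil$, where $0<\beta<\alpha\le1$. By Theorems 2 and 3, the largest possible dimension of this set is $\min(1,(1-\beta)/\alpha)$. For $\alpha=1$ and the customary $\beta=4/5$ it is $1/5$.

**Proof of Theorem 3.** Let the series converge. By Lemma 1, an exceptional $x$ has $\liminf r_n(x)/\Delta_n<\infty$. So for some integer $A$ it belongs to infinitely many of the sets $S_j=\{x:N_j(x,AD_{2^j})\ge\kappa_j\}$. A maximal subset of $S_j$ with mutual distances exceeding $2AD_{2^j}$ has at most $2^{j+1}/\kappa_j$ elements. Hence $S_j$ is covered by that many intervals of length $4AD_{2^j}$. Since $\sum2^jD_{2^j}^s/\kappa_j<\infty$, we get $\mathcal H^s(\limsup S_j)=0$.

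For the converse we use the mass transference principle of Beresnevich and Velani (2006, Theorem 2). It says that if $a_t\to0$ and almost every real number lies in infinitely many of the intervals $[z_t-a_t^s,z_t+a_t^s]$, then $\limsup_t[z_t-a_t,z_t+a_t]$ has infinite $\mathcal H^s$-measure in every interval.

Take the parameters of case (a) above. Now $\sum\nu_j\rho_j^s=\infty$, so the traps can be placed in such a way that the intervals $[z-\rho_j^s,z+\rho_j^s]$ cover each point of $[0,1]$ infinitely often. Enumerate the targets, adjoin to the $t$-th its translates by $\pm1,\dots,\pm t$, and apply the principle. The points of $[1/4,3/4]\setminus Z$ lying in infinitely many targets form a set of infinite $\mathcal H^s$-measure. At each of them convergence in probability fails, as in case (a). □

## 4. Choice of the number of neighbors

The two conditions in (3.2) pull $k_n$ in opposite directions. When they are incompatible, neither knowledge of the design nor use of the data helps. By a *rule* we mean any sequence of measurable functions $k_n=k_n(Y_1,\dots,Y_n)$ with values in $\{1,\dots,n\}$. A rule may depend on the design and need not be monotone, but it does not depend on $x$. Cross-validation is an example.

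**Theorem 4.** *(i) If $\sum D_n^2<\infty$, then one nonrandom sequence $\{k_n\}$ gives the convergence of case (a) at almost every point of $C(g)$, for all designs in $\mathcal D$. If $\sum D_n^2=\infty$, there are a design in $\mathcal D$, a continuous $g$ and observations in $\{0,1\}$ such that, for every rule, convergence in probability fails on a set of positive measure.*

*(ii) If $\sum D_n^2\log n<\infty$, the first statement of (i) holds for case (d). If $\sum D_n^2\log n=\infty$, there are a design in $\mathcal D$, a continuous $g$ and observations in $\{0,1\}$ such that, for every rule, almost surely $g_n(x)\not\to g(x)$ on a set of positive measure.*

**Remark 2.** Let $D_n=n^{-1/2}$ and let the errors be bounded. By Lemma 1, the constant bandwidth $n^{-1/4}$ gives complete convergence at every point of $C(g)$, for every design in $\mathcal D$. Yet on one of these designs no rule for the number of neighbors gives even convergence in probability almost everywhere.

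**Proof of Theorem 4.** Let $L_n=1$ or $L_n=1+\log n$, and let $\sum D_n^2L_n<\infty$. Choose $1\le a_n\uparrow\infty$ with $\sum a_nD_n^2L_n<\infty$, and put
$$k_n=\Big\lceil\max_{m\le n}\frac1{a_mD_m}\Big\rceil.$$
This sequence is nondecreasing and $k_n\le n$. For each $M$ we have $\limsup k_nD_n\le1/a_M$. Also $D_n/k_n\le a_nD_n^2$. So (3.2) holds, which proves the positive statements.

For the negative statements take the function and observations used for (3.7). Put $b_j=2/\eta_j$ and $J=J_2$. Omit the traps of finitely many blocks, so that all patches lie to the right of $2/3$. For $n$ in block $j$ let $V_n$ be the event $\{k_n>b_j\}$. Fewer than $b_j$ of the first $n$ points lie in $[0,1/2]$. Hence, for large $n$, $V_n$ implies $g_n\le1/4$ on $J_1$.

We shall have $m_j=O(j)$. Blocks with $\nu_j=0$ have $\eta_j=O(2^{-j})$, and in the other blocks $\nu_j$ is of order $2^j\eta_j$. Therefore (3.3) holds as soon as
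$$\sum_j2^j\eta_j^2m_j=\infty.\tag{4.1}$$

For (i) take $m_j=R_j=1$, so that (4.1) holds. If $P(V_n)\not\to0$, convergence in probability fails on $J_1$. If $P(V_n)\to0$, it fails on $J_2\setminus Z$, since there Lemma 4 gives $P\{g_n(x)\le1/4\}\ge2^{-3T}-P(V_n)$ for infinitely many $n$.

For (ii) take the parameters (3.6). Then $m_j$ is of order $\log(1/\eta_j)$ and $\rho_j\to0$. If $\eta_j>2^{-j/2}$ infinitely often, (4.1) is clear. Otherwise $m_j$ is of order $j$, and (4.1) follows from $\sum D_n^2\log n=\infty$.

By the argument of case (b) and Fubini's theorem, with probability one almost every $x\in J_2$ lies in the targets of infinitely many traps having a round of zeros. Fix such an outcome. If $V_n$ occurs infinitely often, convergence fails on $J_1$. If not, Lemma 4 shows that it fails almost everywhere on $J_2$. □

## 5. Kernel estimate

The third nearest neighbor estimate of Georgiev and Greblicki (1986) is
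$$\tilde g_n(x)=\sum_{i=1}^nY_iK\Big(\frac{x-x_i}{r_n}\Big)\Big/\sum_{i=1}^nK\Big(\frac{x-x_i}{r_n}\Big),$$
with $0/0=0$. It has no gap weights. Nevertheless, for the kernel used in their simulation it obeys the same mean square criterion.

**Theorem 5.** *Let $K(u)=\frac34(1-u^2)_+$. Let $\{k_n\}$ be nondecreasing and $k_nD_n\to0$. If $\sum D_n/k_n<\infty$ and $\sigma<\infty$, then $\tilde g_n(x)\to g(x)$ in mean square at almost every $x\in C(g)$, for every design in $\mathcal D$. If $\sum D_n/k_n=\infty$, there is a design in $\mathcal D$ such that, for almost every $x$, there are infinitely many $n$ with*
$$|\tilde g_n(x)-1/2|\ge1/4\quad\text{for all }Y_1,\dots,Y_n\in\{0,1\}.$$

**Remark 3.** Theorem 10 of Georgiev and Greblicki (1986) asserts mean square consistency of $\tilde g_n$ on all of $C(g)$ when $\Delta_n=O(1/n)$, $k_n\to\infty$ and $k_n/n\to0$. Their class of kernels includes this one. Taking $g\equiv1/2$ and $k_n\sim\log n$ in Theorem 5 shows that the assertion can fail almost everywhere. Their proof bounds the denominator below by a multiple of $k_n$, which is justified when $K$ is bounded away from zero on the whole of $[-1,1]$.

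**Proof of Theorem 5.** Let the series converge. As in Section 2, $r_n\to0$ and $r_n/\Delta_n\to\infty$ for almost every $x$. For large $n$, at least $r_n/\Delta_n-1$ design points lie within $r_n/2$ of $x$, and each adds at least $9/16$ to the denominator. So the weights sum to one, vanish beyond distance $r_n$, and tend to zero uniformly. Both the bias and the variance therefore tend to zero.

Let the series diverge, and use the design of case (a) in the proof of Theorem 2. With each trap associate the interval $U=(c-\eta_j/3,c)$, which occupies one sixth of its target.

Almost every $x\in(0,1)$ lies in infinitely many of the intervals $U$. This is a density argument going back to Cassels (1950). Consider the set of points of $(0,1)$ missed by all $U$ from some block on. Each of its points lies in arbitrarily short targets, a sixth of each of which is outside the set. So the set has no density point and is null.

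Let $x\in U\setminus Z$ with $j$ large, and let $n$ be the last index of the trap. By the definitions of $Z$ and $u_j$, the points with $i\le u_j$ are farther than $\eta_j$ from $x$. For $u_j<i\le n$, (3.4) gives $\varepsilon_i<\min(|x-x_i|,\eta_j/3)$. Among these indices, those with site $c$ therefore have $x_i\in(x,c)$, and all others have $|x_i-x|>\eta_j/3$.

Consequently the $k=k_n$ nearest neighbors have site $c$. Their indices $i_1<\dots<i_k$ correspond to increasing distances $t_l=c-x-\varepsilon_{i_l}$, with $t_k=r_n$, and
$$K(t_l/r_n)=\frac3{4r_n}(\varepsilon_{i_l}-\varepsilon_{i_k})(1+t_l/r_n).$$
If $k=1$, then $\tilde g_n(x)=0$. Let $k\ge2$, and recall that $\varepsilon_{i+1}\le\varepsilon_i/9$. In units of $3\varepsilon_{i_1}/(4r_n)$, the term $l=1$ is at least $8/9$ and the others sum to at most $1/4$. Thus $Y_{i_1}$ has weight at least $32/41>3/4$, which proves the claim. □

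## Appendix

**Proof of Lemma 1.** Inequality (2.1) is immediate. Let $|x_i-x|>W\ge2\Delta_n$ and $y\in A_{ni}$. Then $W/2\le|x-y|\le2|x-x_i|$. So both $K((x-x_i)/r_n)$ and $K((x-y)/r_n)$ are at most $H((x-y)/(2r_n))$. Integrating over $|x-y|\ge W/2$ gives (2.2).

Now let $r_n\to0$ and $\Delta_n/r_n\to0$. The functions $K_n$ of (2.4) tend to $K$ almost everywhere and are eventually dominated by $H^*$. The cells cover $[\Delta_n,1-\Delta_n)$. Hence $\sum_iw_{ni}(x)\to\int K=1$. Together with (2.2) and the continuity of $g$ at $x$, this gives $Eg_n(x)\to g(x)$.

By (2.1), $\sum_iw_{ni}^2(x)=O(\Delta_n/r_n)$, so the variance tends to zero. If $|\zeta_i|\le\gamma$, the inequality of Hoeffding (1963) gives
$$P\{|g_n(x)-Eg_n(x)|>t\}\le2\exp\Big(-\frac{t^2}{2\gamma^2\sum_iw_{ni}^2(x)}\Big).$$
This is summable when $\Delta_n\log n/r_n\to0$. □

**Proof of Lemma 3.** Put $F_n(v)=\int_x^{x+v}\xi_n(y)dy$ and fix $t>0$. Given $j$ and $m\ge0$, write
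$$\rho=2^m\lambda_j,\qquad M=\rho/d_j=2^mL_{2^j},\qquad N=N_j(x,2\rho).$$
Let $B_{jm}$ be the event that $\sup_{|v|\le\rho}|F_n(v)|>t\rho$ for some $n$ in block $j$. We claim that
$$P(B_{jm})\le C(1+N)4^{-m}/\kappa_j,\quad m\ge m_0,\tag{A.1}$$
with $C$ and $m_0$ independent of $j$ and $m$.

Since $\rho\ge d_j$, only the $N$ points within $2\rho$ of $x$ can have cells meeting $[x-\rho,x+\rho]$. A new point alters the cells only inside the gap into which it falls. Hence, as $n$ runs through the block, the restriction of the cells to $[x-\rho,x+\rho]$ takes at most $N+1$ forms.

For each form and each sign of $v$, the supremum of $|F_n(v)|$ is the largest absolute partial sum of a sum $\sum a_i\zeta_i$. Its coefficients are nonrandom, with $0\le a_i\le d_j$ and $\sum a_i\le\rho$. The exponential bounds used below hold for maxima of partial sums, by Doob's inequality.

In case (b), Hoeffding's inequality gives
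$$P(B_{jm})\le4(N+1)\exp\big(-t^22^m(1+\log\kappa_j)/(2\gamma^2)\big),$$
and (A.1) follows.

In case (c) we truncate, in the manner of Fuk and Nagaev (1971). Put $\theta=t/(4p)$ and $\zeta_i'=\zeta_iI_{\{|\zeta_i|\le\theta M\}}$. The probability that truncation changes one of the $N$ errors is $O(NM^{-p})$. For $m\ge m_0$ we have $|E\zeta_i'|\le\sigma^2/(\theta M)\le t/2$.

The variables $a_i(\zeta_i'-E\zeta_i')$ are bounded by $B=2\theta\rho$, and their variances sum to at most $V=\sigma^2\rho^2/M$. By the inequality of Bennett (1962), their largest absolute partial sum exceeds $y=t\rho/2$ with probability at most
$$2\Big(\frac{eV}{By}\Big)^{y/B}=2\Big(\frac{e\sigma^2}{\theta tM}\Big)^p.$$
Since $M^{-p}=2^{-mp}/\kappa_j\le4^{-m}/\kappa_j$, (A.1) follows again.

By (A.1), (2.3) and the Borel-Cantelli lemma, almost surely no $B_{jm}$ with $m\ge m_0$ occurs once $j$ is large. By Lemma 2, eventually $r_n\ge2^{m_0}\lambda_j$ throughout block $j$. Rounding $\max(r_n,|v|)$ up to the next number $2^m\lambda_j$, we get $|F_n(v)|\le2t\max(r_n,|v|)$ for all $v$ and all large $n$. As $\int_0^vf_n=-F_n(-vr_n)/r_n$ and $t$ is arbitrary, the lemma follows. □

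**Proof of Lemma 4.** The $b_j$ points at the start of the trap lie within $3\rho_j$ of $x$, so $r_n\le3\rho_j$. Put $W=(T-3)\rho_j\ge4\eta_j\ge2\Delta_n$. By (2.2), the points farther than $W$ from $x$ have total weight at most $1/8$.

Since $x\notin Z$, there is $a>0$ with $|x-x_i|\ge a2^{-i}$ for all $i$. In particular $r_n\ge a2^{-2^{j+1}}$. For large $j$ we have $a2^{-u_j}>W$. So every $i\le n$ with $|x_i-x|\le W$ exceeds $u_j$ and satisfies the bound in (3.4). Its site belongs to $G_j$ and lies within $W+2\rho_j+\varepsilon_i\le T\rho_j$ of $c$, hence in the patch.

If such an $i$ is not a leader, a later point lies between $x_i$ and $q_i$, so $|A_{ni}|\le\varepsilon_i$. By (2.1), the total weight of these indices is at most
$$H(0)\,2^{j+1}\,4^{-2^{j+1}}\big/\big(a2^{-2^{j+1}}\big),$$
which is less than $1/8$ for large $j$. □
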